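# A Short Proof of the Reconstruction Error Formulas for LR2Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LR2Flow model of Bao, Pang, Shen, Zheng and Zou represents an image at low resolution by applying an invertible map to its tight frame coefficients and keeping part of the output. Their theorem expresses the least reconstruction error over orthogonal maps as an eigenvalue tail plus a noise term. We prove it by a dimension count and Bessel's inequality, for every tight frame, temperature and square-integrable data distribution. Their two results on coupling layers follow together from one application of Pythagoras' theorem. The proofs also make explicit a necessary centering convention and determine when the optimum is attained. Their bound for invertible residual blocks is false as stated, and we give a counterexample and a replacement.

## 1. Introduction

An image stored at reduced resolution must later be enlarged without the details that were discarded. Flow-based methods use one invertible network for both directions and substitute noise for the missing coordinates. This leads to a basic question: *how much of the image is lost by the best network of a given type?*

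Bao, Pang, Shen, Zheng and Zou [3] formulate the question as follows. Let $x\in\mathbb R^n$ be a random image, let $W\in\mathbb R^{N\times n}$ satisfy $W^\top W=I$, and let $1\le d<n$. An invertible map $F$ of $\mathbb R^N$ is applied to $Wx$. The first $d$ coordinates are kept, and the others are replaced by an independent vector $z\sim\mathcal N(0,\sigma^2I_{N-d})$, where $\sigma\ge0$. The reconstruction, its error, and the optimal error over a hypothesis space $\Theta$ are

$$
\hat x=W^\top F^{-1}\big([F(Wx)]_{1:d},\,z\big),\qquad
J(F)=\mathbb E\|x-\hat x\|^2,\qquad
e^*=\inf_{F\in\Theta}J(F). \tag{1.1}
$$

Two exact formulas for $e^*$ appear in [3]. The paper's only theorem, Theorem C.1, treats orthogonal maps. The leading result of its main text, Proposition 3.1, treats affine coupling layers. We give short, self-contained proofs of both.

For orthogonal maps, consider a unit direction that the encoder annihilates. In that direction the reconstruction is pure noise of variance $\sigma^2$, so the error is the energy of the data plus $\sigma^2$. A dimension count provides $n-d$ such directions, mutually orthogonal, each carrying at least the energy of the corresponding tail eigenvalue. Summing over them gives the sharp lower bound. For coupling layers, no reconstruction beats the conditional mean of $x$, and an affine layer comes arbitrarily close to it.

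Three statements in [3] need qualification. The covariance in Theorem C.1 must be read as the second moment matrix when the data are not centered. The infimum in Proposition 3.1 is attained only when $\sigma=0$. The upper bound in Proposition 3.4 is false. We justify each point below.

**Notations.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The vector $[c]_{1:d}$ consists of the first $d$ entries of $c$. Entrywise multiplication and division are $\odot$ and $\oslash$, and $\mathbf 1$ is the all-ones vector.

## 2. Related Work

Invertible networks were applied to image rescaling by Xiao et al. [13]. LR2Flow [3] combines a redundant tight frame with affine coupling layers [7] or invertible residual blocks [5]. The only earlier proof of the orthogonal formula that we know is the one in [3, Appendix C]. It reformulates the problem over projections of $\mathbb R^N$ and diagonalizes two matrices simultaneously. It then estimates the signal and noise terms separately, using von Neumann's trace inequality twice and Cauchy's interlacing theorem once. Our proof needs none of these steps.

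For $N=n$ and $\sigma=0$, the formula is the optimality of principal component analysis, a form of the Schmidt–Eckart–Young theorem [8, 11] and of Ky Fan's principle [9]. Its role in autoencoders and linear flows is well known [1, 4, 6]. One could quote it for the signal term of (1.1) and bound the noise term separately. That would import the main inequality, which the recent text [2, Theorem 3.5], for instance, again derives from von Neumann's inequality. We instead prove the whole bound from the existence of an orthonormal eigenbasis.

The tools we use are classical. Finding a null vector in a span of leading eigenvectors is the idea behind Fischer's minimax theorem [10] and Weyl's proof of the approximation theorem (see [11]). Orthonormal vectors chosen along a chain of subspaces occur in Wielandt's extremum principle [12]. Our contribution is to test the error (1.1) against such vectors, which deals with the frame, the signal and the noise at once.

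The least-squares property of the conditional mean is also standard, and the authors of [3] remark that their coupling formula equals the conditional-mean error. Starting from that remark lets one argument replace both their coordinatewise Gaussian calculation and their separate construction for general couplings.

## 3. The Model and Its Reconstruction Error

We first fix the setting and then state the results. The proofs are in Appendices A–C.

### 3.1. The Hypothesis Spaces

Assume that $\mathbb E\|x\|^2<\infty$ and that all maps, including inverses, are Borel measurable. Put $\Sigma=\operatorname{Cov}[x]$ and $M=\mathbb E[xx^\top]$. Let $W_L$ consist of the first $d$ rows of $W$ and $W_H$ of the remaining rows, and write $x_L=W_Lx$ and $x_H=W_Hx$. The four hypothesis spaces of [3] are:

- the **orthogonal maps** $F\in O(N)$;
- the **couplings** $F(c_L,c_H)=(c_L,h(c_H;c_L))$, with each $h(\cdot\,;c_L)$ invertible;
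- the **affine couplings**, where $h(c_H;c_L)=\rho(c_L)\odot c_H+\eta(c_L)$ and no entry of $\rho$ vanishes;
- the **residual blocks** $F=\mathrm{Id}+\phi$, with $\operatorname{Lip}(\phi)\le L$ for a fixed $L<1$.

### 3.2. Reconstruction Error Analysis

**Case I: orthogonal maps.** The optimal error is determined by the spectrum of $M$.

**Theorem 3.1** (cf. [3, Theorem C.1]). *Let $\Theta=O(N)$, and let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the eigenvalues of $M$. Then the infimum in (1.1) is attained, and*

$$
e^*=\sum_{k=d+1}^n\lambda_k+(n-d)\sigma^2. \tag{3.1}
$$

The proof is in Appendix A. It allows $M$ to be singular.

**Remark 3.2.** In [3], formula (3.1) is printed with the eigenvalues of $\Sigma$, and the proof uses $\Sigma$ as $\mathbb E[xx^\top]$. The two statements coincide for centered data. For other data the printed one can fail. If $n=2$, $d=1$, $\Sigma=\operatorname{diag}(2,1)$ and $\mathbb Ex=(0,1)$, then $M=2I$, so $e^*$ is $2+\sigma^2$ rather than $1+\sigma^2$. Since Theorem 3.1 evaluates $e^*$ for every distribution, it covers every case in which the printed formula is true.

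**Case II: coupling layers.** Define

$$
m=\mathbb E[x\mid x_L],\qquad D=\mathbb E\|x-m\|^2,
$$

and let $P=I-W_L^\dagger W_L$ be the orthogonal projection onto $\ker W_L$.

**Proposition 3.3** (cf. [3, Propositions 3.1 and 3.2]). *Let $\Theta$ be the class of affine couplings or the class of all couplings. In both cases,*

$$
e^*=D=\mathbb E\operatorname{Tr}\big(\operatorname{Var}[x_H\mid x_L]\,W_HW_H^\top\big)
\le\operatorname{Tr}\big((W_H^\top W_H)^2P\Sigma P\big). \tag{3.2}
$$

*For an affine coupling with any given scale $\rho$, an optimal shift is*

$$
\eta(x_L)=-\rho(x_L)\odot\mathbb E[x_H\mid x_L]. \tag{3.3}
$$

*The infimum over affine couplings is attained if and only if $\sigma=0$.*

The proof is in Appendix B, which also describes all affine minimizers. For general couplings, [3] states only the upper bound in (3.2).

**Case III: residual blocks.** The bound in [3, Proposition 3.4] is a finite multiple of $\big(\mathbb E\|\operatorname{Var}[x_H\mid x_L]\|_{\mathrm F}^2\big)^{1/2}$. It would force $e^*=0$ whenever $x_L$ determines $x$. The example in Appendix C refutes this for every $L\in[0,1)$ and $\sigma\ge0$. The following bound holds instead.

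**Proposition 3.4.** *Let $\Theta$ be the class of residual blocks. Then*

$$
e^*\le D+\inf_{\operatorname{Lip}(g)\le L}\mathbb E\big\|\mathbb E[x_H\mid x_L]-g(x_L)\big\|^2+\sigma^2\|W_H\|_{\mathrm F}^2,
$$

*where $g$ ranges over maps from $\mathbb R^d$ to $\mathbb R^{N-d}$.*

## 4. Conclusion

Both exact error formulas for LR2Flow come from orthogonality. The orthogonal formula is Bessel's inequality in the kernel of the encoder, and the coupling formula is Pythagoras' theorem for the conditional mean. Neither proof uses Gaussianity. It is enough that $z$ be independent of $x$, with mean zero and covariance $\sigma^2I$.

## Appendix A. Proof of Theorem 3.1

Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $M$, with $Mv_k=\lambda_kv_k$. For $F\in O(N)$, put $U=FW$. Then $U^\top U=I$ and $\hat x=U^\top([Ux]_{1:d},z)$.

*Lower bound.* For $k=d+1,\dots,n$ in turn, choose a unit vector $u_k\in\operatorname{span}(v_1,\dots,v_k)$ such that

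$$
[Uu_k]_{1:d}=0\qquad\text{and}\qquad u_k\perp u_j\quad(d<j<k).
$$

This is possible because we impose $k-1$ homogeneous linear conditions on a space of dimension $k$. Since $u_k$ lies in that span, $u_k^\top Mu_k\ge\lambda_k$.

Write $Uu_k=(0,w_k)$. Then $\|w_k\|=1$ and $\langle u_k,\hat x\rangle=\langle w_k,z\rangle$. The $u_k$ are orthonormal, and $z$ is centered and independent of $x$. Bessel's inequality therefore gives

$$
J(F)\ \ge\sum_{k=d+1}^n\mathbb E\big(\langle u_k,x\rangle-\langle w_k,z\rangle\big)^2
=\sum_{k=d+1}^n\big(u_k^\top Mu_k+\sigma^2\big)
\ \ge\sum_{k=d+1}^n(\lambda_k+\sigma^2).
$$

*Attainment.* The vectors $Wv_1,\dots,Wv_n$ are orthonormal, so some $F\in O(N)$ sends them to the first $n$ standard basis vectors. For this $F$, the coordinate $\langle v_k,\hat x\rangle$ equals $\langle v_k,x\rangle$ when $k\le d$, and equals $z_{k-d}$ when $k>d$. Hence

$$
J(F)=\sum_{k=d+1}^n\mathbb E\big(\langle v_k,x\rangle-z_{k-d}\big)^2=\sum_{k=d+1}^n(\lambda_k+\sigma^2).\qquad\square
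$$

## Appendix B. Proof of Proposition 3.3

*The optimal value.* For any coupling, $\hat x$ is a function of $(x_L,z)$. By independence, $\mathbb E[x\mid x_L,z]=m$. Expanding the square conditionally on $(x_L,z)$ gives the following identity in $[0,\infty]$:

$$
J(F)=D+\mathbb E\|\hat x-m\|^2. \tag{B.1}
$$

Since $W_Lm=x_L$, we have $m=W^\top Wm=W_L^\top x_L+W_H^\top W_Hm$. For an affine coupling, with $\rho$ and $\eta$ evaluated at $x_L$, it follows that

$$
\hat x-m=W_H^\top\big((z-\eta)\oslash\rho-W_Hm\big). \tag{B.2}
$$

Take $\rho=t\mathbf 1$ and $\eta=-tW_Hm$. Then $\hat x-m=W_H^\top z/t$, which tends to zero in mean square as $t\to\infty$. By (B.1), $e^*=D$ for both classes.

*The trace expressions.* The formula for $m$ gives $x-m=W_H^\top(x_H-\mathbb E[x_H\mid x_L])$. Taking the expected squared norm yields the second equality in (3.2). Next, $x-m\in\ker W_L$, so

$$
D=\mathbb E\big\|Px-\mathbb E[Px\mid x_L]\big\|^2\le\mathbb E\|Px-\mathbb E[Px]\|^2=\operatorname{Tr}(P\Sigma P).
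$$

This is the inequality in (3.2), because $W_H^\top W_HP=(I-W_L^\top W_L)P=P$.

*The optimal parameters.* Insert (B.2) into (B.1) and average over $z$ first:

$$
J(F)=D+\mathbb E\big\|W_H^\top(\eta\oslash\rho+W_Hm)\big\|^2+\mathbb E\big\|W_H^\top(z\oslash\rho)\big\|^2. \tag{B.3}
$$

Only the middle term involves $\eta$, and (3.3) makes it vanish.

If $\sigma>0$, the last term is positive for every $\rho$, because $d<n$ forces $W_H\ne0$. The infimum is then not attained. If $\sigma=0$, the last term is zero, and the minimizers are exactly the pairs with $\eta\oslash\rho+W_Hm\in\ker W_H^\top$ almost surely. When $W_H^\top$ is injective, this condition is (3.3). $\square$

## Appendix C. Proof of Proposition 3.4 and a Counterexample

*Proof of Proposition 3.4.* If $\operatorname{Lip}(g)\le L$, then $F(c_L,c_H)=(c_L,c_H-g(c_L))$ is a residual block. It is also the affine coupling with $\rho=\mathbf 1$ and $\eta=-g$. Apply (B.3), note that $W_H^\top$ has operator norm at most one, and take the infimum over $g$. $\square$

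**Example.** *Let $n=N=2$, $d=1$ and $W=I$. Fix a unit vector $u=(a,b)$ with $L<b<1$, and let $x=\pm u$ with equal probabilities. Then $\operatorname{Var}[x_H\mid x_L]=0$, but over residual blocks*

$$
e^*\ge\frac{(b-L)^2+\sigma^2}{(1+L)^2}>0.
$$

*Proof.* Since $a\neq0$, the coordinate $x_L=\pm a$ determines $x$. Let $F=(F_1,F_2)$ be a residual block. Then $F_2(u)-F_2(-u)\ge2b-2L$, so

$$
\mathbb E[F_2(x)^2]\ge\operatorname{Var}[F_2(x)]\ge(b-L)^2.
$$

The map $F$ is $(1+L)$-Lipschitz, and $F(x)-F(\hat x)=(0,F_2(x)-z)$. Therefore

$$
(1+L)^2J(F)\ge\mathbb E\big(F_2(x)-z\big)^2\ge(b-L)^2+\sigma^2.\qquad\square
$$

## References

[1] P. Baldi and K. Hornik, *Neural networks and principal component analysis: Learning from examples without local minima*, Neural Networks, 2 (1989), pp. 53–58.

[2] A. S. Bandeira, A. Singer, and T. Strohmer, *Mathematics of Data Science*, arXiv:2607.11938, 2026.

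[3] C. Bao, T. Pang, Z. Shen, D. Zheng, and Y. Zou, *Enhancing low-resolution image representation through normalizing flows*, arXiv:2601.06834, 2026.

[4] A. Bekasov and I. Murray, *Ordering dimensions with nested dropout normalizing flows*, arXiv:2006.08777, 2020.

[5] J. Behrmann, W. Grathwohl, R. T. Q. Chen, D. Duvenaud, and J.-H. Jacobsen, *Invertible residual networks*, in International Conference on Machine Learning, 2019, pp. 573–582.

[6] S. Brivio and N. R. Franco, *Deep symmetric autoencoders from the Eckart–Young–Schmidt perspective*, arXiv:2506.11641, 2025.

[7] L. Dinh, J. Sohl-Dickstein, and S. Bengio, *Density estimation using Real NVP*, arXiv:1605.08803, 2016.

[8] C. Eckart and G. Young, *The approximation of one matrix by another of lower rank*, Psychometrika, 1 (1936), pp. 211–218.

[9] K. Fan, *On a theorem of Weyl concerning eigenvalues of linear transformations. I*, Proc. Nat. Acad. Sci. U.S.A., 35 (1949), pp. 652–655.

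[10] E. Fischer, *Über quadratische Formen mit reellen Koeffizienten*, Monatsh. Math. Phys., 16 (1905), pp. 234–249.

[11] G. W. Stewart, *On the early history of the singular value decomposition*, SIAM Rev., 35 (1993), pp. 551–566.

[12] H. Wielandt, *An extremum property of sums of eigenvalues*, Proc. Amer. Math. Soc., 6 (1955), pp. 106–110.

[13] M. Xiao, S. Zheng, C. Liu, Y. Wang, D. He, G. Ke, J. Bian, Z. Lin, and T.-Y. Liu, *Invertible image rescaling*, in European Conference on Computer Vision, 2020, pp. 126–144.
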